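\documentclass[11pt]{amsart}

\usepackage{amssymb, amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notrem}[theorem]{Notation and Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ee}{\varepsilon}
\newcommand{\op}{\mathbin{\square}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\title[Free multiplication without positivity]{Multiplication of free
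random variables without positivity: a minimax formula for the zeros
of generic finite free convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The Boolean cumulants of a product of free random variables make sense
when neither factor is positive, but they no longer determine a
probability measure. We construct, by a minimax formula, a canonical
measure $\mu\boxtimes\nu$ with these cumulants, for any two compactly
supported probability measures $\mu,\nu$ on $\bC$ which are not point
masses. We prove that it is the limit zero distribution of the finite
free multiplicative convolution of any polynomials with uniformly
bounded roots and limit zero distributions $\mu,\nu$, once their roots
are perturbed by independent uniform noise whose size tends to zero
subexponentially. The same holds for addition. Even for measures on the
real line, the noise cannot in general be omitted, and the limit can
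differ from the Brown measure of the product.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Multiplication of free random variables, when neither factor
is positive.}

$\ $

\noindent
If $a,b$ are free elements of a noncommutative probability space
$(\mathcal A,\varphi)$, then the Boolean cumulants of $ab$ are given by
a formula of Belinschi and Nica \cite{BN}:
\begin{equation}\label{eqn:boolean}
\beta_k(ab)=\sum_{\pi\in NC(k)}\ \prod_{I\in\pi}\beta_{|I|}(a)
\prod_{J\in\mathrm{Kr}(\pi)}\beta_{|J|}(b),\qquad k\geq1,
\end{equation}
where $\mathrm{Kr}$ is the Kreweras complement on non-crossing partitions.
Fevrier, Mastnak, Nica and Szpojankowski \cite{FMNS} built on this
formula to study the product of two selfadjoint variables, with no
positivity assumed.

In that generality (\ref{eqn:boolean}) produces moments, but it does not
produce a measure. The numbers $\varphi((ab)^k)$ need not be moments of
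a measure on $\bR$, and a measure on $\bC$ is not determined by the
integrals of the functions $z^k$. Accordingly, Voiculescu's convolution
$\mu\boxtimes\nu$ is available as a measure when one factor lives on
$\bR$ and the other on $[0,\infty)$, or when both live on the unit circle
\cite{Vo,AHK}. The purpose of this paper is to remove these restrictions
on the location of the supports.

\subsection{Use zeros of polynomials to select a measure?}

$\ $

\noindent
For $p(z)=\prod_{i=1}^n(z-a_i)$ and $q(z)=\prod_{j=1}^n(z-b_j)$, the
{\em finite free convolutions} are
\begin{equation}\label{eqn:finite}
\begin{aligned}
(p\boxtimes_n q)(\lambda)&=\frac1{n!}\sum_{\tau\in S_n}
\prod_{i=1}^n(\lambda-a_ib_{\tau(i)}),\\
(p\boxplus_n q)(\lambda)&=\frac1{n!}\sum_{\tau\in S_n}
\prod_{i=1}^n(\lambda-a_i-b_{\tau(i)}).
\end{aligned}
\end{equation}
They were introduced by Szeg\H{o} \cite{Sz} and Walsh \cite{Wa}, and were
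identified by Marcus, Spielman and Srivastava \cite{MSS} as the expected
characteristic polynomials of products and sums of randomly rotated
matrices. Unlike $\boxtimes$ and $\boxplus$, they are defined for all
complex roots.

Write $\rho(p)=\frac1n\sum_i\delta_{a_i}$ for the zero distribution of
$p$. Our question is: if $\rho(p_n)\to\mu$ and $\rho(q_n)\to\nu$, what
happens to $\rho(p_n\boxtimes_nq_n)$? The difficulty is present already
for real roots of both signs. The zeros then leave the real line, and
the sums (\ref{eqn:finite}) have exponentially large cancellations. We
will see that different sequences with the same $\mu,\nu$ can give
different limits. We will also see that there is a largest possible
limit, and that a very small random perturbation of any sequence selects it.

\subsection{The minimax formula.}

$\ $

\noindent
Let $\cD$ be the set of compactly supported probability measures on $\bC$
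which are not point masses. We write $U_\mu(z)=\int\log|z-x|\,d\mu(x)$,
and $\bS=\bC\cup\{\infty\}$. A {\em cycle} in a manifold is a smooth
singular $2$-cycle with real coefficients. It is {\em essential} if its
homology class is not zero.

\begin{definition}\label{def:V}
Let $\mu,\nu\in\cD$, and let $\op$ stand for $\boxtimes$ or $\boxplus$.
For $\lambda\in\bC$ (with $\lambda\neq0$ in the case of $\boxtimes$) put
\[
\begin{array}{lll}
\boxtimes: & m_\lambda(w)=\lambda/w, &
\Phi_\lambda(z,w)=U_\mu(z)+U_\nu(w)-\log|1-zw/\lambda|,\\[3pt]
\boxplus: & m_\lambda(w)=\lambda-w, &
\Phi_\lambda(z,w)=U_\mu(z)+U_\nu(w)-\log|z+w-\lambda|.
\end{array}
\]
The logarithmic singularities at infinity cancel, so $\Phi_\lambda$ is an
upper semicontinuous function on
$X_\lambda=\{(z,w)\in\bS\times\bS\mid z\neq m_\lambda(w)\}$. This
manifold is homotopy equivalent to a $2$-sphere. We define
\begin{equation}\label{eqn:minimax}
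V(\lambda)=\inf_{\Sigma}\ \max_{(z,w)\in\Sigma}\Phi_\lambda(z,w),
\end{equation}
where $\Sigma$ runs over the essential cycles of $X_\lambda$.

We let $F$ be the set of numbers $st$ (respectively $s+t$) for which
$\mu(\{s\})+\nu(\{t\})\geq1$, together with $0$ in the case of
$\boxtimes$. This set is finite.
\end{definition}

\begin{definition}\label{def:generic}
A {\em generic approximation} of $\mu$ is a sequence of random polynomials
$p_n(z)=\prod_{i=1}^n(z-a_{n,i})$ with the following properties.

(G1) For each $n$ the roots $a_{n,i}$ are independent, and all the roots
lie in a fixed disc.

(G2) $\rho(p_n)\to\mu$ weakly, in probability.

(G3) For every $\ee>0$,
$\ \sum_{i=1}^n\sup_{z\in\bC}\bP(|a_{n,i}-z|\leq e^{-\ee n})\to0$.
\end{definition}

\begin{example}\label{ex:generic}
(1) Take {\em any} deterministic polynomials with uniformly bounded roots
and with zero distributions converging to $\mu$. Add to the roots
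independent variables which are uniform on $[-\delta_n,\delta_n]$, where
$\delta_n\to0$ and $\log(1/\delta_n)=o(n)$. This gives a generic
approximation of $\mu$. Real roots stay real.

(2) If $U_\mu$ is finite and continuous, then independent roots with law
$\mu$ give a generic approximation, with no added noise. Indeed,
$\int\log\max(|z-x|,r)\,d\mu(x)-U_\mu(z)$ tends to $0$ uniformly as
$r\to0$, by Dini's theorem, and it is at least
$\mu(\{|x-z|\leq r^2\})\log(1/r)$. This implies (G3).
\end{example}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mu,\nu\in\cD$, and let $\op$ be $\boxtimes$ or $\boxplus$.

\vspace{4pt}

(1) There is a unique compactly supported probability measure
$\mu\op\nu$ on $\bC$ such that $U_{\mu\op\nu}(\lambda)=V(\lambda)$ for
all $\lambda\notin F$.

\vspace{4pt}

(2) If $(p_n)$ and $(q_n)$ are independent generic approximations of
$\mu$ and $\nu$, then $\rho(p_n\op_nq_n)\to\mu\op\nu$ weakly, in
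probability.

\vspace{4pt}

(3) Let $p_n,q_n$ be arbitrary monic polynomials of degree $n$, with
uniformly bounded roots, such that $\rho(p_n)\to\mu$ and
$\rho(q_n)\to\nu$. Then every limit point $\rho$ of $\rho(p_n\op_nq_n)$
satisfies $U_\rho\leq U_{\mu\op\nu}$ on $\bC$.

\vspace{4pt}

(4) The map $(\mu,\nu)\mapsto\mu\op\nu$ is weakly continuous on pairs of
measures from $\cD$ which are supported in a fixed disc.
\end{theorem}

The theorem rests on a deterministic fact, Theorem \ref{thm:perm} below.
For any sequences as in (3) and any $\lambda\notin F$, the size
$e^{nV(\lambda)+o(n)}$ is reached after moving just one root of $p_n$ and
one root of $q_n$.

\subsection{Boolean cumulants, and comparison with the Brown measure.}

$\ $

\noindent
The next theorem justifies the notation $\mu\boxtimes\nu$. It also
compares this measure with the Brown measure \cite{Br} of $ab$, which is
the spectral measure attached to the $*$-distribution studied in
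\cite{FMNS}.

\begin{theorem}\label{thm:brown}
Let $a,b$ be $*$-free normal elements of a tracial $W^*$-probability
space, with spectral distributions $\mu,\nu\in\cD$. Let $\rho_{ab}$ be
the Brown measure of $ab$.

\vspace{4pt}

(1) One has $U_{\mu\boxtimes\nu}\leq U_{\rho_{ab}}$ on $\bC$, with
equality on the unbounded component of $\bC\setminus\supp\rho_{ab}$.

\vspace{4pt}

(2) One has $\int z^k\,d(\mu\boxtimes\nu)=\varphi((ab)^k)$ for all
$k\geq1$. Thus the Boolean cumulants of $\mu\boxtimes\nu$ are given by
(\ref{eqn:boolean}).

\vspace{4pt}

(3) If $\mu$ lives on $\bR$ and $\nu$ on $[0,\infty)$, or if both live
on the unit circle, then $\mu\boxtimes\nu$ is the usual free
multiplicative convolution.

\vspace{4pt}

\noindent
Statements (1) and (2), for potentials and moments, also hold for
$\mu\boxplus\nu$ and $a+b$. For measures on $\bR$, $\mu\boxplus\nu$ is
the usual free additive convolution.
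\end{theorem}

\begin{remark}
The function $\Phi_\lambda$ comes from the $\eta$-series, that is, from
the generating series of Boolean cumulants. With $G_\mu=2\partial U_\mu$
one has $\eta_\mu(1/z)=1-1/(zG_\mu(z))$ for large $z$. Use this formula
as a definition wherever $U_\mu$ is differentiable. For finite non-zero
$z,w$, the critical point equations of $\Phi_\lambda$ then read
\[
\eta_\mu(1/z)=\eta_\nu(1/w)=\lambda/(zw).
\]
These are the subordination equations for multiplication \cite{BB}.
Without positivity they may have many solutions, or none at points of
differentiability. Formula (\ref{eqn:minimax}) takes the place of the
rule for choosing a solution.
\end{remark}

\subsection{The case when one factor has two atoms.}

$\ $

\noindent
In this case the minimax reduces to a problem about curves.

\begin{proposition}\label{prop:two}
Let $\mu\in\cD$ and $\nu=t\delta_{b_1}+(1-t)\delta_{b_2}$, with $0<t<1$
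and $b_1\neq b_2$. For $\lambda\neq0$ put
\[
f_\lambda(z)=U_\mu(z)+\log
\frac{t^t(1-t)^{1-t}\,|\lambda(b_1-b_2)|}
{|\lambda-b_1z|^{1-t}\,|\lambda-b_2z|^{t}} .
\]
Then, for the operation $\boxtimes$, one has
$V(\lambda)=\inf_\gamma\max_\gamma f_\lambda$, where $\gamma$ runs over
the non-contractible closed curves in
$\bS\setminus\{\lambda/b_1,\lambda/b_2\}$.
\end{proposition}

\begin{example}\label{ex:three}
Let $\mu$ be the semicircle law on $[-2,2]$, and let
$\nu=\frac12(\delta_{-1}+\delta_1)$. For even $n$ these are approximated
by the rescaled Hermite polynomial and by $(z^2-1)^{n/2}$. Let $\rho$ be
a limit zero distribution of the $\boxtimes_n$-convolutions of these two
unperturbed sequences. We show in Section 6 that
\[
U_\rho(i/2)\leq-\tfrac58,\qquad
U_{\mu\boxtimes\nu}(i/2)=-\tfrac12,\qquad
U_{\rho_{ab}}(i/2)=-\tfrac38 .
\]
So even for selfadjoint variables, (G3) cannot be dropped from Theorem
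\ref{thm:main}(2), and the inequality in Theorem \ref{thm:brown}(1) can
be strict.
\end{example}

The choice $b_1=0$, $b_2=1$ corresponds to repeated differentiation.
There the second polynomial does not have to be perturbed.

\begin{corollary}\label{cor:diff}
Let $(p_n)$ be a generic approximation of $\mu\in\cD$, and let
$k_n/n\to t\in(0,1)$. Then the zero distribution of
$z^{k_n}p_n^{(k_n)}(z)$ converges in probability to
$\mu\boxtimes(t\delta_0+(1-t)\delta_1)$.
\end{corollary}

\begin{remark}
We describe here the closest earlier work. Convergence of finite free
convolutions in the classical range of supports is proved in
\cite{AP,AGP} by cumulants, and in \cite{JKM} through the exponential
profiles of the coefficients. Arizmendi and Johnston \cite{AJ} analyse
the sums (\ref{eqn:finite}) when all their factors are positive, and
obtain variational formulas of a different kind.

For complex roots, the results known to us concern special situations.
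The flow of rotation invariant distributions under differentiation was
predicted in \cite{OS}. It is studied in \cite{COR,HHJK} for polynomials
with independent coefficients, and in \cite{HP} for deterministic
polynomials. High derivatives of powers of a fixed polynomial are treated
by the saddle point method in \cite{BHS}. Hall and Ho \cite{HH} put
forward conjectures on the heat flow in which random and deterministic
polynomials with the same zero distribution behave differently. We know
of no earlier limit theorem for $\boxtimes_n$ with general real roots of
both signs, or for either operation with general complex roots.

Several ideas in our proof are borrowed. Minimizing a height function
over a homology class is a standard form of steepest descent \cite{PW},
and it gives our upper bound. The lower bound uses a version of the
twisted period relations of Cho and Matsumoto \cite{CM}, which we prove
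directly, and a choice of circles in the manner of the Boutroux--Cartan
lemma. Small noise was used by \'Sniady \cite{Sn} to select the Brown
measure among the possible limits of eigenvalue distributions.
\end{remark}

\subsection{Organization of the paper.}

$\ $

\noindent
Section 2 fixes notation and moves the problem to the Riemann sphere. In
Section 3 we state the deterministic theorem, prove its upper bound, and
reduce its lower bound to the construction of a closed $2$-form. That
form is constructed in Section 4. Theorems \ref{thm:main} and
\ref{thm:brown} are proved in Section 5, and the statements of Section
1.5 are proved in Section 6.

\section{Background and Notation}

\subsection{Potentials and finite free convolutions.}

$\ $

\noindent
We use two standard facts of potential theory (see e.g. \cite{Ra}).

\vspace{4pt}

(P1) If probability measures $\rho_n$ on a fixed disc converge weakly to
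$\rho$, then $U_{\rho_n}\to U_\rho$ in $L^1_{\mathrm{loc}}$, and
$\limsup_nU_{\rho_n}\leq U_\rho$ at every point.

(P2) The value $U_\rho(\lambda)$ is the limit of the averages of $U_\rho$
over discs shrinking to $\lambda$, and $U_\rho$ determines $\rho$.

\vspace{4pt}

\noindent
If $e_k(p)$ denotes the $k$-th elementary symmetric function of the roots
of $p$, then (\ref{eqn:finite}) gives
\begin{equation}\label{eqn:coeff}
e_k(p\boxtimes_nq)=e_k(p)e_k(q)\Big/\binom nk .
\end{equation}
Let $A,B$ be diagonal matrices with characteristic polynomials $p,q$,
and let $Q$ be a Haar unitary matrix. By \cite{MSS},
\begin{equation}\label{eqn:MSS}
\begin{aligned}
(p\boxtimes_nq)(\lambda)&=\bE\det(\lambda-AQBQ^*),\\
(p\boxplus_nq)(\lambda)&=\bE\det(\lambda-A-QBQ^*).
\end{aligned}
\end{equation}
These are polynomial identities in the roots, so they hold for complex roots.

We also need the theorems of Szeg\H{o} and Walsh \cite{Sz,Wa}. If the
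roots of $p,q$ have modulus at most $R$, then those of $p\boxtimes_nq$
and $p\boxplus_nq$ have modulus at most $R^2$ and $2R$, respectively. If
$p,q$ have real roots, then so does $p\boxplus_nq$, and so does
$p\boxtimes_nq$ when the roots of $q$ are non-negative. If $p,q$ have
all their roots on the unit circle, then so does $p\boxtimes_nq$.

\subsection{Pairs of distinct points on the sphere.}

$\ $

\noindent
We represent points of $\bS$ by unit vectors in $\bC^2$, the point
$z\in\bC$ corresponding to multiples of $(z,1)$. Write $x\wedge y$ for
the determinant of two vectors, and $[x,y]=|x\wedge y|$. This is the
chordal metric: it is half the Euclidean distance when $\bS$ is viewed as
the unit sphere of $\bR^3$. Distances on $\bS$ refer to this metric, and
norms of forms refer to the round Riemannian metric.

\begin{notrem}
Put $X=\{w=(w_1,w_2)\in\bS\times\bS\mid w_1\neq w_2\}$ and
$h(w)=[w_1,w_2]$. The manifold $X$ retracts by deformation onto the
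sphere $\Sigma_0=\{h=1\}$ of antipodal pairs. We split the exterior
derivative as $d=d_1+d_2$, according to the two factors. The form
\begin{equation}\label{eqn:Omega}
\Omega=\frac1{2\pi i}\,\frac{dw_1\wedge dw_2}{(w_1-w_2)^2}
=\frac1{2\pi i}\,d_1d_2\log(w_1\wedge w_2)
\end{equation}
is holomorphic on $X$ and invariant under M\"obius transformations. In
the last expression one may use any smooth local choice of representing
vectors. Substituting $w_2=-1/\overline{w_1}$ shows that $\Omega$
restricts to the normalized area form on $\Sigma_0$, suitably oriented.
Hence a cycle $\Sigma$ is essential if and only if $\int_\Sigma\Omega\neq0$.
\end{notrem}

\begin{notrem}\label{not:W}
For a probability measure $\mu$ on $\bS$ and $r>0$, put
\[
u_\mu(z)=\int\log[z,x]\,d\mu(x),\qquad
M_\mu(z,r)=\int\log([z,x]+r)\,d\mu(x).
\]
For two such measures put
\[
\Psi_{\mu,\nu}(w)=u_\mu(w_1)+u_\nu(w_2)-\log h(w),\qquad
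W(\mu,\nu)=\inf_{\Sigma}\max_\Sigma\Psi_{\mu,\nu},
\]
with $\Sigma$ running over the essential cycles of $X$. The choice
$\Sigma=\Sigma_0$ shows that $W\leq0$.

The function $M_\mu(z,r)$ is jointly continuous in $(\mu,z)$, and it
decreases to $u_\mu(z)$ as $r\downarrow0$. So $\Psi_{\mu,\nu}(w)$ is
jointly upper semicontinuous. Consequently $\max_\Sigma\Psi_{\mu,\nu}$,
for fixed $\Sigma$, and $W(\mu,\nu)$ are upper semicontinuous in
$(\mu,\nu)$.
\end{notrem}

\begin{notrem}\label{not:dict}
In the setting of Definition \ref{def:V}, attach to $a\in\bC$ the vector
$x(a)=(a,1)$. Attach to $b\in\bC$ the vector $y(b)=(\lambda,b)$ in the
case of $\boxtimes$, and $y(b)=(\lambda-b,1)$ in the case of $\boxplus$.
Then $y(b)$ represents the point $m_\lambda(b)$, and $y(b)\wedge x(a)$ is
$\lambda-ab$, respectively $\lambda-a-b$. Let $\nu_\lambda$ be the image
of $\nu$ under $m_\lambda$, and put
\[
c_\lambda(\mu,\nu)=\int\log\|x(a)\|\,d\mu(a)+\int\log\|y(b)\|\,d\nu(b).
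\]
The map $(z,w)\mapsto(z,m_\lambda(w))$ identifies $X_\lambda$ with $X$.
Direct substitution shows that it carries $\Phi_\lambda$ to
$\Psi_{\mu,\nu_\lambda}+c_\lambda(\mu,\nu)$. Therefore
\begin{equation}\label{eqn:dict}
V(\lambda)=W(\mu,\nu_\lambda)+c_\lambda(\mu,\nu).
\end{equation}
In particular $V$ is upper semicontinuous.
\end{notrem}

\section{Permanents, and a relation between periods}

\subsection{The deterministic theorem.}

\begin{notation}
For $n$-tuples $\bx,\by$ of unit vectors in $\bC^2$, let
\[
P(\bx,\by)=\frac1{n!}\sum_{\tau\in S_n}\prod_{i=1}^n x_i\wedge y_{\tau(i)} .
\]
Let $P^*(\bx,\by)$ be the maximum of $|P(\bx',\by')|$ over the tuples of
unit vectors obtained by changing at most one entry of $\bx$ and at most
one entry of $\by$.
\end{notation}

\begin{theorem}\label{thm:perm}
Let $\bx_n,\by_n$ be $n$-tuples whose empirical measures converge weakly
to probability measures $\mu,\nu$ on $\bS$, as $n\to\infty$ through any
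infinite set of integers. Then
\[
\limsup_n\tfrac1n\log P^*(\bx_n,\by_n)\leq W(\mu,\nu).
\]
If moreover
\begin{equation}\label{eqn:atoms}
\mu(\{z\})+\nu(\{z\})<1\quad\mbox{for all }z\in\bS,
\end{equation}
then $\frac1n\log P^*(\bx_n,\by_n)\to W(\mu,\nu)$.
\end{theorem}

\begin{lemma}\label{lem:integral}
For every cycle $\Sigma$ with $\int_\Sigma\Omega=1$ one has
\begin{equation}\label{eqn:integral}
P(\bx,\by)=(n+1)\int_\Sigma
\frac{\prod_i(x_i\wedge w_1)\prod_j(w_2\wedge y_j)}{(w_2\wedge w_1)^n}\ \Omega .
\end{equation}
If $\bx^i,\by^j$ are obtained by deleting $x_i,y_j$, then
$|P(\bx^i,\by^j)|\leq2P^*(\bx,\by)$.
\end{lemma}

\begin{proof}
The integrand is a holomorphic $2$-form on $X$, hence closed, so we may
take $\Sigma=\Sigma_0$. There we take $w_2=v=(v_1,v_2)$ and
$w_1=(-\overline{v_2},\overline{v_1})$, with $v$ a unit vector. The
fraction becomes $\prod_i\langle x_i,v\rangle\prod_j(v\wedge y_j)$. By
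Schur's lemma, the average of $(vv^*)^{\otimes n}$ is $1/(n+1)$ times the
projection onto symmetric tensors. This gives (\ref{eqn:integral}).

For the standard basis $e_1,e_2$ we have
\[
(e_1\wedge w_1)(w_2\wedge e_2)-(e_2\wedge w_1)(w_2\wedge e_1)=w_2\wedge w_1 .
\]
By (\ref{eqn:integral}), the values of $P$ obtained by replacing
$(x_i,y_j)$ with $(e_1,e_2)$ and with $(e_2,e_1)$ therefore differ by
$\frac{n+1}nP(\bx^i,\by^j)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:perm}]
The modulus of the fraction in (\ref{eqn:integral}) is $e^{n\Psi}$, where
$\Psi$ is formed with the empirical measures of the two tuples. Changing
one entry of each tuple does not change the limits of these measures. So
for every fixed essential cycle $\Sigma$, upper semicontinuity gives
$\limsup\frac1n\log P^*\leq\max_\Sigma\Psi_{\mu,\nu}$.
\end{proof}

\subsection{A lower bound from a dual form.}

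$\ $

\noindent
A cycle on which $\Psi$ is small bounds $P^*$ from above. We now show
that a closed form supported where $\Psi$ is large bounds $P^*$ from
below. The argument is an exact identity, so no analysis of saddle
points is needed.

\begin{proposition}\label{prop:period}
Let $\bx,\by$ be $n$-tuples which do not contain the point $\infty$, with
$n\geq2$. Put $N=n+1$, and let $\mu',\nu'$ be the empirical measures of
the $N$-tuples obtained by adjoining $\infty$ to $\bx$ and to $\by$. Let
$\alpha$ be a smooth closed $2$-form on $X$ with
$\int_{\Sigma_0}\alpha=1$. Suppose that there are $A\geq1$ and $B>0$ such
that, on $\supp\alpha$,
\begin{gather*}
|\alpha|\leq Ah^{-2},\qquad e^{-N\Psi_{\mu',\nu'}}\leq Bh^6,\\
\dist(w_1,\supp\mu')\geq h/A,\qquad \dist(w_2,\supp\nu')\geq h/A .
\end{gather*}
Then $1\leq CN^2A^3B\,P^*(\bx,\by)$, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
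We use affine coordinates, so that $x_i,y_j$ are complex numbers. Let
$\ell$ run through the list of the $2n+1$ affine functions $w_1-x_i$,
$w_2-y_j$ and $w_1-w_2$, ordered in some way. Give them the weights
$m_\ell=1$, $1$ and $-N$, respectively, and put
\[
E=\prod_i(1+|x_i|^2)^{-1/2}\prod_j(1+|y_j|^2)^{-1/2}\prod_\ell\ell^{m_\ell},
\qquad \omega_{\ell\ell'}=d\log\ell\wedge d\log\ell' .
\]
The function $E$ is holomorphic on $X$, and $|E|=e^{N\Psi_{\mu',\nu'}}$.
It vanishes on the lines $w_1=x_i$, $w_2=y_j$, $w_1=\infty$ and
$w_2=\infty$. A wedge product of logarithmic differentials has at most a
simple pole along each line, so the forms $E\omega_{\ell\ell'}$ are
holomorphic on $X$. We will prove the identity
\begin{equation}\label{eqn:period}
\Bigl|\ \sum_{\ell<\ell'}m_\ell m_{\ell'}
\int_{\Sigma_0}E\,\omega_{\ell\ell'}
\int_XE^{-1}\omega_{\ell\ell'}\wedge\alpha\ \Bigr|=4\pi^2 .
\end{equation}

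{\em Step 1. Two algebraic identities.}
Let $X^\circ=X\cap\{E\neq0\}$. On $X\times X^\circ$, with points $(z,w)$,
consider
\[
R=\frac{E(z)}{E(w)},\qquad
\omega=\sum_\ell m_\ell\,d\log\ell(z)\wedge d\log\ell(w),\qquad
s_k=z_k-w_k .
\]
The form $\omega$ is closed, and $R\omega$ is holomorphic. For any two
functions $f,g$ one has
$d\log f\wedge d\log g=d\log(f/g)\wedge d\log(f-g)$. Hence
\[
\omega=\sum_\ell m_\ell\,d\log\frac{\ell(z)}{\ell(w)}\wedge d\log s_\ell,
\]
where $s_\ell=\ell(z)-\ell(w)$ is one of $s_1$, $s_2$, $s_1-s_2$. Each
form $d\log s_\ell-d\log s_1$ is a multiple of $d(s_2/s_1)$. Therefore
$\omega-d\log R\wedge d\log s_1$ has square zero, which says that
\begin{equation}\label{eqn:id1}
\tfrac12R\,\omega^2=d(R\,\omega\wedge d\log s_1).
\end{equation}
On the hypersurface $s_1=0$, the terms with $\ell=w_1-x_i$ disappear from
both $\omega$ and $d\log R$. For the remaining terms we have
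$s_\ell=\pm s_2$. So
\begin{equation}\label{eqn:id2}
R\,\omega=d(R\,d\log s_2)\qquad\mbox{on }\{s_1=0\}.
\end{equation}
Since $E(z)$ vanishes on the lines at infinity, the only pole of
$R\,\omega\wedge d\log s_1$ is along $s_1=0$. Likewise, the only pole of
$R\,d\log s_2$ on $\{s_1=0\}$ is along $s_2=0$.

\vspace{4pt}

{\em Step 2. Stokes' theorem.}
Let $\sigma$ be a compactly supported closed $2$-form on $X$ which is
Poincar\'e dual to $\Sigma_0$. Thus
$\int_X\sigma\wedge\xi=\int_{\Sigma_0}\xi$ for every closed $2$-form
$\xi$. The form $\Theta=\sigma(z)\wedge\alpha(w)$ is closed. Apply
Stokes' theorem to (\ref{eqn:id1}) and then to (\ref{eqn:id2}). Each time
the logarithmic pole contributes its residue, so
\begin{equation}\label{eqn:stokes}
\int\tfrac12R\,\omega^2\wedge\Theta
=\pm2\pi i\int_{s_1=0}R\,\omega\wedge\Theta
=\pm(2\pi i)^2\int_{z=w}R\,\Theta=\pm4\pi^2 .
\end{equation}
The last equality holds because $R=1$ when $z=w$, and
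$\int_X\sigma\wedge\alpha=1$.

We must check that there is no boundary term at $h(w)=0$. By the triangle
inequality,
\[
|d\log(w_1-x)|=\frac{C\,[x,\infty]}{[w_1,x]\,[w_1,\infty]}
\leq\frac C{[w_1,x]}+\frac C{[w_1,\infty]} .
\]
It follows that
\begin{equation}\label{eqn:dlog}
|d\log\ell|\leq CA/h\quad\mbox{on $\supp\alpha$, for every $\ell$.}
\end{equation}
Multiply $\Theta$ by a cutoff in $w$ which equals $0$ for $h\leq r$,
equals $1$ for $h\geq2r$, and has gradient $O(1/r)$. The result has
compact support in $X\times X^\circ$. In the error terms caused by the
cutoff, $E(w)^{-1}$ is $O(r^6)$ and $\alpha$ is $O(r^{-2})$. The form
$E(z)\omega$ is $O(1/r)$. The form $d\log s_k$ is integrable in $z_k$,
with integral $O(1/r)$. So the errors are $O(r)$, and (\ref{eqn:stokes})
follows as $r\to0$. Since
\[
\tfrac12\omega^2=-\sum_{\ell<\ell'}m_\ell m_{\ell'}\,
\omega_{\ell\ell'}(z)\wedge\omega_{\ell\ell'}(w),
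\]
we obtain (\ref{eqn:period}).

\vspace{4pt}

{\em Step 3. The size of the periods.}
We compare the integrals $\int_{\Sigma_0}E\omega_{\ell\ell'}$ with
(\ref{eqn:integral}). For the pair $w_1-x_i$, $w_2-y_j$, the integral has
modulus at most $\frac{2\pi}n|P(\bx^i,\by^j)|$. For the pair $w_1-x_i$,
$w_1-w_2$, it has modulus at most $\frac{2\pi}{n+1}|P(\bx',\by)|$, where
$\bx'$ has $\infty$ in place of $x_i$. The pair $w_2-y_j$, $w_1-w_2$ is
similar, and all other pairs have $\omega_{\ell\ell'}=0$. By Lemma
\ref{lem:integral}, all these integrals are at most $2\pi P^*(\bx,\by)$.

The integrals over $X$ in (\ref{eqn:period}) are at most $CA^3B$, by
(\ref{eqn:dlog}) and the hypotheses. Finally $\sum_\ell|m_\ell|\leq3N$,
and the proposition follows.
\end{proof}

\section{The dual form, and the proof of Theorem \ref{thm:perm}}

By the definition of $W$, the form $\Omega$ is exact on the set
$\{\Psi_{\mu,\nu}<W\}$. This provides a dual form for the limit measures.
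It does not yet provide one for the empirical measures, whose potentials
have a deep well around every cluster of points. We deal with the wells
by collapsing each of them to a point, in each variable separately. For
this to work, the form must involve both variables in each of its terms.

\subsection{A primitive of mixed type.}

\begin{lemma}\label{lem:mixed}
Let $K$ be a compact subset of $Y=\{\Psi_{\mu,\nu}<W(\mu,\nu)\}$. There is
a smooth function $\theta$ on $X$, with compact support in any prescribed
neighbourhood of $K$, such that $d_1d_2\theta=\Omega$ near $K$.
\end{lemma}

\begin{proof}
The set $Y$ is open and contains no essential cycle of $X$. By de Rham's
theorem, $\Omega=d\xi$ on $Y$. Write $\xi=\xi_1+\xi_2$, where $\xi_k$
involves only $dw_k$ and $d\overline{w_k}$. Comparing types gives
\[
d_1\xi_1=0,\qquad d_2\xi_2=0,\qquad \Omega=d_1\xi_2+d_2\xi_1 .
\]

Fix $v\in\bS$. The function $u_\mu(w_1)-\log[w_1,v]$ is subharmonic on
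$\bS\setminus\{v\}\cong\bC$, as one sees by rotating $v$ to $\infty$. By
the maximum principle, every component of the slice
$Y_v=\{w_1\mid(w_1,v)\in Y\}$ is simply connected.

Let $L\subset Y$ be a compact neighbourhood of $K$, with slices $L_v$. We
can enclose $L_v$ in an open set $O$ which is relatively compact in $Y_v$
and is a finite disjoint union of topological discs. Choose
$\chi\in C_c^\infty(O)$ equal to $1$ near $L_v$. If $O'$ is a small
neighbourhood of $v$, then $O\times O'\subset Y$, and $\chi=1$ near
$L_{w_2}$ for all $w_2\in O'$. Integrate $\xi_1$ in the first variable,
starting from a base point in each component of $O$, and multiply by
$\chi(w_1)$. This gives a smooth function on $\bS\times O'$ whose
$d_1$-derivative is $\xi_1$ at the points of $L$.

A partition of unity in the variable $w_2$ commutes with $d_1$. So we can
patch these functions into $\theta_1$ with $d_1\theta_1=\xi_1$ on $L$. In
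the same way we get $\theta_2$ with $d_2\theta_2=\xi_2$ on $L$. Then
$\Omega=d_1d_2(\theta_2-\theta_1)$ in the interior of $L$. It remains to
multiply $\theta_2-\theta_1$ by a cutoff equal to $1$ near $K$.
\end{proof}

\subsection{Collapsing the wells of a potential.}

\begin{lemma}\label{lem:collapse}
For every $\ee\in(0,1/100]$ there is $\delta\in(0,1)$ with the following
property. Let $\rho$ be the empirical measure of $N$ points of $\bS$, and
let $0<t\leq1$. Then there is a smooth map $T:\bS\to\bS$ such that:

(1) $[T(w),w]\leq\ee t$ and $|dT(w)|\leq N/\delta$, for all $w$;

(2) for all $w\in\supp dT$,
\[
\dist(w,\supp\rho)\geq\delta t/N,\qquad
u_\rho(w)\geq M_\rho(T(w),\delta t)-3\ee .
\]
\end{lemma}

\begin{proof}
Put $r_+=\ee t/4$ and $r_-=e^{-10/\ee}r_+$.

\vspace{4pt}

{\em Step 1. A good circle around every point.}
Fix $z\in\bS$, and let $d_1,\ldots,d_N$ be the distances from $z$ to the
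given points. Put $m(r)=\frac1N\sum_i\log|d_i-r|$. The triangle
inequality gives $u_\rho(w)\geq m([z,w])$. Since
$\int_0^\infty\log\frac{1+r}{|1-r|}\,\frac{dr}r=\pi^2/2$, we have
\[
M_\rho(z,r)-m(r)\geq0,\qquad
\int_0^\infty\bigl(M_\rho(z,r)-m(r)\bigr)\frac{dr}r<5 .
\]
Measure sets of radii by $dr/r$. The radii with $M_\rho(z,r)-m(r)>\ee$
have measure less than $5/\ee$. The radii with $|d_i-r|<r/(2N)$ for some
$i$ have measure at most $2$. The interval $[r_-,r_+]$ has measure
$10/\ee$, so it contains a radius $r=r(z)$ of neither kind.

Let $A(z)$ be the annulus $r\leq[z,w]\leq r(1+\ee/(4N))$. For $w\in A(z)$
we have $|d_i-[z,w]|\geq(1-\ee/2)|d_i-r|$ for all $i$. Hence
\begin{equation}\label{eqn:annulus}
u_\rho(w)\geq M_\rho(z,r)-2\ee,\qquad
\dist(w,\supp\rho)\geq r/(4N),\qquad w\in A(z).
\end{equation}

{\em Step 2. Definition of $T$.}
Let $z_1,z_2,\ldots$ be a maximal set of points at mutual distances at
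least $r_-$. Put $r_k=r(z_k)$ and $M_k=M_\rho(z_k,r_k)$, and number the
points so that $M_1\geq M_2\geq\cdots$. Let $\chi_k:\bS\to[0,1]$ be
smooth, equal to $1$ on the inner side of $A(z_k)$ and to $0$ on its outer
side, with $|d\chi_k|\leq CN/(\ee r_k)$. The discs of radii $r_k$ about
the $z_k$ cover $\bS$, so the functions
\[
\phi_k=\chi_k\prod_{l<k}(1-\chi_l)
\]
form a partition of unity. Viewing $\bS$ in $\bR^3$, let $T(w)$ be the
radial projection of $\sum_k\phi_k(w)z_k$ onto $\bS$. The number of
supports of the $\chi_k$ which contain a given point is bounded in terms
of $\ee$. Since $\sum_kz_k\,d\phi_k=\sum_k(z_k-w)\,d\phi_k$ at the point
$w$, we get $|dT|\leq C_\ee N$.

The unit vector $T(w)$ maximizes the scalar product with
$\sum_k\phi_k(w)z_k$. So there is a $k$ with $\phi_k(w)>0$ and
$z_k\cdot T(w)\geq z_k\cdot w$. For this $k$,
\begin{equation}\label{eqn:bary}
[T(w),z_k]\leq[w,z_k]\leq(1+\ee/4)r_k .
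\end{equation}
In particular $[T(w),w]\leq\ee t$.

\vspace{4pt}

{\em Step 3. Proof of (2).}
Let $w\in\supp dT$, and let $l$ be the first index with
$w\in\supp\chi_l$. If $w$ were not in $A(z_l)$, then $T$ would equal $z_l$
near $w$. So $w\in A(z_l)$, and (\ref{eqn:annulus}) applies. The index $k$
in (\ref{eqn:bary}) is at least $l$, hence
$u_\rho(w)\geq M_l-2\ee\geq M_k-2\ee$. If $\delta t\leq\ee r_-/2$, then
(\ref{eqn:bary}) also gives
\[
M_\rho(T(w),\delta t)\leq M_\rho(z_k,(1+\ee)r_k)\leq M_k+\ee .
\]
All the assertions thus hold when $\delta$ is small enough in terms of $\ee$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:perm}.}

$\ $

\noindent
We may assume that $W(\mu,\nu)>-\infty$. Fix $c<W(\mu,\nu)$, so that
$c<0$. Fix $\ee\in(0,1/100]$, and let $\delta$ be given by Lemma
\ref{lem:collapse}. After a rotation, no entry of any of the tuples is
$\infty$. Put $N=n+1$, and let $\mu_n,\nu_n$ be the empirical measures
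with $\infty$ adjoined. They still converge to $\mu,\nu$. We write
$\Psi_n=\Psi_{\mu_n,\nu_n}$. The constants below do not depend on $n$,
and $n$ is always taken large enough.

\vspace{4pt}

{\em Step 1. An estimate near the diagonal.}
By (\ref{eqn:atoms}) and compactness, there are $\kappa,D\in(0,1)$ such
that $\mu+\nu$ and $\mu_n+\nu_n$ give mass at most $1-\kappa$ to every
disc of radius $2D$. For $[v_1,v_2]\leq D$ and $0<r\leq1$ it follows that
\begin{equation}\label{eqn:near}
M_{\mu_n}(v_1,r)+M_{\nu_n}(v_2,r)\geq(1-\kappa)\log r+2\log D,
\end{equation}
and the same holds for $\mu,\nu$. Choose $t_0\in(0,D/10]$ so small that
\begin{equation}\label{eqn:t0}
(1-\kappa)\log\frac{\delta s}{10}+2\log D-\log s-1
\geq\frac\kappa2\log\frac1s\qquad\mbox{for }0<s\leq10t_0 .
\end{equation}
Consider the continuous function
\[
\widetilde\Psi(w)=M_\mu(w_1,\delta t_0)+M_\nu(w_2,\delta t_0)-\log h(w)
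\ \geq\ \Psi_{\mu,\nu}(w),
\]
and put $K=\{\widetilde\Psi\leq c\}$. By (\ref{eqn:near}) and
(\ref{eqn:t0}), $K$ is a compact subset of $\{h>10t_0\}$. Lemma
\ref{lem:mixed} gives a function $\theta$, supported in $\{h>10t_0\}$,
such that the closed form
\[
\alpha_0=\Omega-d_1d_2\theta
\]
vanishes near $K$. This form does not depend on $n$, and
$\int_{\Sigma_0}\alpha_0=1$.

\vspace{4pt}

{\em Step 2. Definition of the form.}
Put $t_j=2^{-j}t_0$. Let $T_j$ and $T_j'$ be the maps given by Lemma
\ref{lem:collapse} for $\mu_n$ and $\nu_n$ at the scale $t_j$, and put
$\Pi_j(w)=(T_j(w_1),T_j'(w_2))$. Then
\begin{equation}\label{eqn:move}
|h(\Pi_jw)-h(w)|\leq2\ee t_j .
\end{equation}
We will use $\Pi_j$ where $h$ is of order $t_j$. To pass from one scale
to the next we need a transition function. For $v,v'\in X$ with
$[v_k,v_k']\leq h(v)/10$, $k=1,2$, put
\[
\vartheta(v,v')=\frac1{2\pi i}\log
\frac{v_1'\wedge v_2'}
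{(v_1\wedge v_2)\langle v_1',v_1\rangle\langle v_2',v_2\rangle}.
\]
The fraction does not depend on the choice of representing unit vectors.
It lies within $1/4$ of $1$, because $v_k'/\langle v_k',v_k\rangle$ lies
within $h(v)/9$ of $v_k$. We take the principal logarithm. The
derivatives of $\vartheta$ of order $k\leq2$ are $O(h(v)^{-k})$.

Let $Z_j=\{t_{j+1}\leq h\leq t_j\}$. The function
$\vartheta_j(w)=\vartheta(\Pi_jw,\Pi_{j+1}w)$ is defined near $Z_j$. Each
of the two scalar products in it depends on only one of $w_1,w_2$. So
(\ref{eqn:Omega}) gives
\[
d_1d_2\vartheta_j=\Pi_{j+1}^*\Omega-\Pi_j^*\Omega .
\]
Fix a smooth function $\psi$ which equals $1$ on $[0,0.6]$ and $0$ on
$[0.9,\infty)$, and put $\psi_j(w)=\psi(h(\Pi_jw)/t_j)$. Define
\[
\alpha=\left\{\begin{array}{ll}
\Pi_0^*\alpha_0 & \mbox{on }\{h\geq t_0\},\\[3pt]
\Pi_j^*\Omega+d_1d_2(\psi_j\vartheta_j) & \mbox{on }Z_j,\ j\geq0 .
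\end{array}\right.
\]
By (\ref{eqn:move}), near each hypersurface $h=t_j$ both adjacent
formulas reduce to $\Pi_j^*\Omega$. Hence $\alpha$ is a smooth closed
form on $X$. The restriction of $\Pi_0$ to $\Sigma_0$ is homotopic in $X$
to the inclusion, so $\int_{\Sigma_0}\alpha=1$.

\vspace{4pt}

{\em Step 3. Estimates on the support of $\alpha$.}
By the chain rule, every term of $\alpha$ on $Z_j$ contains exactly one
first derivative of $T_j$ or $T_{j+1}$, and exactly one first derivative
of $T_j'$ or $T_{j+1}'$. On $\{h\geq t_0\}$ the same is true with $T_0$
and $T_0'$. Therefore $|\alpha|\leq CN^2h^{-2}$. Moreover, Lemma
\ref{lem:collapse}(2) applies to both coordinates of every
$w\in\supp\alpha$, at one of the scales just named. In particular $w_1$
and $w_2$ are at distance at least $h/(CN)$ from $\supp\mu_n$ and
$\supp\nu_n$, respectively.

Suppose that $w\in\supp\alpha\cap Z_j$. Since $t_{j+1}\geq h(w)/2$, Lemma
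\ref{lem:collapse}(2), (\ref{eqn:near}) and (\ref{eqn:t0}) give
\[
\Psi_n(w)\geq\frac\kappa2\log\frac1{h(w)} .
\]
Suppose next that $w\in\supp\alpha$ and $h(w)\geq t_0$. Then
$\Pi_0w\notin K$. The functions $M_{\mu_n}(\cdot,\delta t_0)$ and
$M_{\nu_n}(\cdot,\delta t_0)$ converge uniformly to their counterparts for
$\mu,\nu$. So Lemma \ref{lem:collapse}(2) and (\ref{eqn:move}) give
\[
\Psi_n(w)\geq\widetilde\Psi(\Pi_0w)-10\ee\geq c-10\ee .
\]

Thus, once $\kappa N\geq12$, the hypotheses of Proposition
\ref{prop:period} hold with $A=CN^2$ and $B=t_0^{-6}e^{-N(c-10\ee)}$. We
conclude that
\[
\liminf_n\tfrac1n\log P^*(\bx_n,\by_n)\geq c-10\ee .
\]
Letting $\ee\to0$ and $c\to W(\mu,\nu)$ completes the proof.
\hfill$\square$

\section{Zeros of finite free convolutions}

We first show that generic roots cannot avoid the size $P^*$.

\begin{lemma}\label{lem:pointwise}
In the setting of Theorem \ref{thm:main}(2), one has
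\[
\tfrac1n\log|(p_n\op_nq_n)(\lambda)|\to V(\lambda)
\]
in probability, for every $\lambda\notin F$.
\end{lemma}

\begin{proof}
Let $\bx,\by$ be the tuples obtained by normalizing the vectors attached
to the roots of $p_n,q_n$ in Notation \ref{not:dict}. Then
\begin{equation}\label{eqn:polyperm}
\tfrac1n\log|(p_n\op_nq_n)(\lambda)|
=\tfrac1n\log|P(\bx,\by)|+c_\lambda(\rho(p_n),\rho(q_n)).
\end{equation}
Since $\lambda\notin F$ and $\mu,\nu$ are not point masses, the pair
$\mu,\nu_\lambda$ satisfies (\ref{eqn:atoms}). Apply Theorem
\ref{thm:perm} along subsequences on which the convergence in (G2) is
almost sure. It gives $\frac1n\log P^*\to W(\mu,\nu_\lambda)$ in
probability. By (\ref{eqn:dict}), it remains to show that
$|P|\geq e^{-2\ee n}P^*$ with probability tending to $1$, for every
$\ee>0$.

Suppose that a seminorm on $\bC^2$ has maximum $m$ on unit vectors. By
the Hahn--Banach theorem it dominates a linear functional of Euclidean
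norm $m$. So there is $\zeta\in\bS$ such that the seminorm of every unit
vector $x$ is at least $m[x,\zeta]$. On the disc containing the roots,
the maps $a\mapsto a$ and $b\mapsto m_\lambda(b)$ are bi-Lipschitz into
$\bS$. Hence (G3) gives
\[
\sum_i\sup_\zeta\bP([x_i,\zeta]\leq e^{-\ee n})\to0,\qquad
\sum_j\sup_\zeta\bP([y_j,\zeta]\leq e^{-\ee n})\to0 .
\]

Let $S(\bx,\by)$ be the maximum of $|P(\bx',\by)|$ over changes of at
most one entry of $\bx$. When all the other entries are fixed, $|P|$ is a
seminorm in $x_i$. Conditioning on these entries and summing over $i$,
we get
\begin{equation}\label{eqn:S}
\bP\bigl(|P(\bx,\by)|\geq e^{-\ee n}S(\bx,\by)\bigr)\to1 .
\end{equation}
Likewise $S$ is a seminorm in each $y_j$. The same argument gives
$S\geq e^{-\ee n}P^*$ with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) and (2). Take independent generic approximations, which exist by
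Example \ref{ex:generic}(1), and realize them on one probability space.
Put $\rho_n=\rho(p_n\op_nq_n)$. These measures are supported in a fixed
disc. By Lemma \ref{lem:pointwise} and Fubini's theorem,
$U_{\rho_n}\to V$ locally in measure for the product of $\bP$ and area.
So every subsequence has a further subsequence along which, almost
surely, $U_{\rho_n}\to V$ almost everywhere. By (P1), each weak limit
point $\rho$ along it has $U_\rho=V$ almost everywhere. By (P2), this
condition determines $\rho$. We call this measure $\mu\op\nu$, and (2)
follows.

Let $\lambda\notin F$. Lemma \ref{lem:pointwise} and (P1) give
$V(\lambda)\leq U_{\mu\op\nu}(\lambda)$. By (P2),
$U_{\mu\op\nu}(\lambda)$ is a limit of averages of $V$ over shrinking
discs. It is therefore at most $V(\lambda)$, by upper semicontinuity.
This proves (1).

\vspace{4pt}

(3) The upper bound in Theorem \ref{thm:perm} and (\ref{eqn:polyperm})
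give
\[
\limsup_n\tfrac1n\log|(p_n\op_nq_n)(\lambda)|\leq V(\lambda),
\qquad\lambda\notin F.
\]
By (P1), $U_\rho\leq U_{\mu\op\nu}$ almost everywhere. By (P2), this
holds everywhere.

\vspace{4pt}

(4) Let $\mu_k\to\mu$ and $\nu_k\to\nu$ as in the statement, and fix a
metric for weak convergence. For each $k$ take approximations of
$\mu_k,\nu_k$ as in Example \ref{ex:generic}(1), with $\delta_n=1/n$ and
with unperturbed roots in the given disc. By (2), we can choose degrees
$n_1<n_2<\cdots$ with the following property. With probability at least
$1-1/k$, the $k$-th pair of polynomials of degree $n_k$ and their
convolution have zero distributions within $1/k$ of $\mu_k$, $\nu_k$ and
$\mu_k\op\nu_k$. These pairs form subsequences of independent generic
approximations of $\mu$ and $\nu$. Applying (2) again gives
$\mu_k\op\nu_k\to\mu\op\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:brown}]
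(1) By Theorem \ref{thm:main}(2), along some sequence of degrees there
are deterministic $p_n,q_n$ with uniformly bounded roots, such that the
zero distributions of $p_n$, $q_n$ and $p_n\boxtimes_nq_n$ converge to
$\mu$, $\nu$ and $\mu\boxtimes\nu$. Let $A_n,B_n$ be the corresponding
diagonal matrices. For $\lambda\in\bC$ and $s>0$, put
\[
L_n(Q)=\frac1{2n}\mathrm{Tr}\log\bigl(|\lambda-A_nQB_nQ^*|^2+s\bigr).
\]
This function is uniformly bounded. It is invariant under scalar
multiples of $Q$, and it has Lipschitz constant $O(n^{-1/2})$ for the
Hilbert--Schmidt norm. Concentration of Haar measure
\cite[Section 4.4]{AGZ} gives
$\bP(L_n>\bE L_n+\ee)\leq2e^{-c\ee^2n^2}$, with $c>0$ independent of $n$.
Hence $\frac1n\log\bE e^{nL_n}\leq\bE L_n+o(1)$. By asymptotic freeness
\cite[Section 5.4]{AGZ}, $\bE L_n$ converges to
$\frac12\varphi(\log(|\lambda-ab|^2+s))$.

By (\ref{eqn:MSS}), $|(p_n\boxtimes_nq_n)(\lambda)|\leq\bE e^{nL_n}$.
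Letting $s\downarrow0$, we obtain
\[
\limsup_n\tfrac1n\log|(p_n\boxtimes_nq_n)(\lambda)|
\leq\varphi(\log|\lambda-ab|)=U_{\rho_{ab}}(\lambda),
\]
where the equality is the defining property of the Brown measure. Now
(P1) and (P2) give the required inequality. On the unbounded component of
$\bC\setminus\supp\rho_{ab}$, the function
$U_{\mu\boxtimes\nu}-U_{\rho_{ab}}$ is subharmonic and non-positive, and it
extends harmonically to $\infty$ with value $0$. So it vanishes there, by
the maximum principle.

\vspace{4pt}

(2) Expanding the two potentials at infinity shows that
$\mu\boxtimes\nu$ and $\rho_{ab}$ have the same moments. The moments of
$\rho_{ab}$ are $\varphi((ab)^k)$, by \cite{Br}.

\vspace{4pt}

(3) We can choose generic approximations whose roots lie on the relevant
line, half-line or circle. By the theorems recalled in Section 2.1,
$\mu\boxtimes\nu$ then lives on $\bR$, respectively on the unit circle.
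There it is determined by the moments in (2).

\vspace{4pt}

The proofs for addition are the same, with the second formula of
(\ref{eqn:MSS}) in place of the first.
\end{proof}

\section{A factor with two atoms}

\subsection{Proof of Proposition \ref{prop:two}.}

$\ $

\noindent
Put $w_1=z$ and $w_2=\lambda/w$, which identifies $X_\lambda$ with $X$.
Consider the M\"obius map $\zeta(v)=(\lambda-b_2v)/(\lambda-b_1v)$, and
write
\[
\zeta_1=\zeta(w_1),\qquad s=\zeta(w_2)/\zeta(w_1),\qquad s_0=(1-t)/t .
\]
Then $s$ is a well defined map from $X$ to $\bS\setminus\{1\}$. From
\[
1-s=\frac{\lambda(b_1-b_2)(w_1-w_2)}{(\lambda-b_1w_2)(\lambda-b_2w_1)}
\]
we get, for $\zeta_1\neq0,\infty$,
\[
\Phi_\lambda=f_\lambda(w_1)+g(s),\qquad
g(s)=\log\frac{|s|^{1-t}}{t^t(1-t)^{1-t}\,|1-s|}.
\]
Here $g(-s_0)=0$. We have $g\leq0$ on the negative half-line, and
$g\geq0$ on the circle $|s|=s_0$. Also
\[
2\pi i\,\Omega=\frac{d\zeta_1}{\zeta_1}\wedge\frac{ds}{(1-s)^2}.
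\]

Let $\gamma$ be a curve as in the proposition. Since $f_\lambda$ is upper
semicontinuous, it is enough to consider smooth curves. Take the cylinder
given by $w_1\in\gamma$ and $s\in[-\infty,0]$. Its two ends lie on the
lines $w_2=\lambda/b_1$ and $w_2=\lambda/b_2$ of $X$. These lines are
contractible, $\Omega$ restricts to zero on them, and
$\Phi_\lambda=-\infty$ there. Closing the ends inside these lines gives a
cycle on which $\Phi_\lambda\leq\max_\gamma f_\lambda$. The integral of
$\Omega$ over it is, up to sign, the winding number of $\zeta(\gamma)$
about $0$, which is not zero. So $V(\lambda)\leq\max_\gamma f_\lambda$.

Conversely, let $c<\inf_\gamma\max_\gamma f_\lambda$. Then $\log\zeta$ has
a continuous branch on the open subset $O=\{f_\lambda<c\}$ of
$\bS\setminus\{\lambda/b_1,\lambda/b_2\}$. Put $Y=\{\Phi_\lambda<c\}$ and
\[
Y_+=Y\cap\{|s|>s_0\mbox{ or }w_1\in O\},\qquad
Y_-=Y\cap\{|s|<s_0\mbox{ or }w_1\in O\}.
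\]
These open sets cover $Y$, because $g\geq0$ when $|s|=s_0$. The forms
\[
\xi_+=-\frac1{1-s}\,\frac{d\zeta_1}{\zeta_1},\qquad
\xi_-=-\frac s{1-s}\,\frac{d\zeta_1}{\zeta_1}
\]
are primitives of $2\pi i\,\Omega$. The first is regular where
$\zeta_1\neq\infty$, hence on $Y_+$. The second is regular where
$\zeta_1\neq0$, hence on $Y_-$. On $Y_+\cap Y_-$ we have $w_1\in O$, so
$\xi_--\xi_+=d\log\zeta_1$ is exact there. By the Mayer--Vietoris
sequence, $\Omega$ is exact on $Y$. Thus $Y$ contains no essential cycle,
and $V(\lambda)\geq c$.
\hfill$\square$

\subsection{The calculations for Example \ref{ex:three}.}

$\ $

\noindent
For $\lambda=i/2$ we have $f_\lambda(z)=U_\mu(z)-\frac12\log|1+4z^2|$.
Recall that $U_\mu(x)=x^2/4-1/2$ on $[-2,2]$, and that
$U_\mu(x)\leq\log|x|$ for real $x$ with $|x|\geq2$. Since
$x^2/2\leq\log(1+4x^2)$ on $[-2,2]$, we get $f_\lambda\leq-1/2$ on the
admissible curve $\bR\cup\{\infty\}$. On the other hand, every admissible
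curve meets the segment from $-i/2$ to $i/2$. On that segment
$U_\mu\geq U_\mu(0)=-1/2$ and $|1+4z^2|\leq1$. Proposition \ref{prop:two}
therefore gives $U_{\mu\boxtimes\nu}(i/2)=-1/2$.

The element $ab$ is a product of free variables with symmetric
distributions, so it is $R$-diagonal \cite[Lecture 15]{NS}. Since
$(ab)(ab)^*=a^2$, it is circular, and its Brown measure is uniform on the
unit disc \cite{HL}. Hence $U_{\rho_{ab}}(i/2)=\frac12(\frac14-1)=-3/8$.

Finally, let $n=2m$ and
\[
p_n(z)=\sum_{j=0}^m\frac{(-1)^j\,n!}{j!\,(n-2j)!\,(2n)^j}\,z^{n-2j},
\qquad q_n(z)=(z^2-1)^m .
\]
By (\ref{eqn:coeff}),
\[
(p_n\boxtimes_nq_n)(\lambda)
=\sum_{j=0}^m\binom{2j}j\frac{m!\,\lambda^{2(m-j)}}{(m-j)!\,(4m)^j}
=\frac{m!}{m^m}\cdot\frac1{2\pi i}\oint
\frac{e^{m\lambda^2s}}{\sqrt{1-s}}\,\frac{ds}{s^{m+1}},
\]
with the integral taken over a small circle about $0$. For $\lambda$ near
$i/2$, deform it into the circle $|s|=|\lambda|^{-2}$ together with the two
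sides of the slit $[1,|\lambda|^{-2}]$. Since $\mathrm{Re}\,\lambda^2<0$
and $m!/m^m=e^{-m+o(m)}$, this gives
\[
\limsup_n\tfrac1n\log|(p_n\boxtimes_nq_n)(\lambda)|
\leq\max\Bigl(\log|\lambda|,\ \frac{\mathrm{Re}\,\lambda^2-1}2\Bigr).
\]
By (P1) and (P2), $U_\rho(i/2)\leq\max(-\log2,-5/8)=-5/8$.

\subsection{Proof of Corollary \ref{cor:diff}.}

$\ $

\noindent
Put $\nu=t\delta_0+(1-t)\delta_1$ and $k=k_n$. By (\ref{eqn:coeff}),
\[
g_m(z):=\frac{(n-m)!}{n!}\,z^mp_n^{(m)}(z)
=p_n\boxtimes_n\bigl(z^m(z-1)^{n-m}\bigr).
\]
Fix $\lambda\notin F$, and let $\by_m$ be the tuple attached to
$z^m(z-1)^{n-m}$. Its entries take two values, which form a basis of
$\bC^2$. Expanding a changed entry in this basis gives
\[
P^*(\bx,\by_{k+1})\leq C_\lambda\max_{k\leq m\leq k+2}S(\bx,\by_m).
\]
The estimate (\ref{eqn:S}) used only the randomness of $\bx$. Combining it
with Theorem \ref{thm:perm}, we get
\[
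\max_{k\leq m\leq k+2}\tfrac1n\log|g_m(\lambda)|\to V(\lambda)
\quad\mbox{in probability.}
\]
If $\lambda$ is at distance at least $1/n$ from the zeros of $p_n^{(m)}$,
then $|g_{m+1}(\lambda)|\leq n|\lambda|\,|g_m(\lambda)|$. For $m=k$ and
$m=k+1$, this excludes a set of area at most $2\pi/n$. Hence
$\frac1n\log|g_k|\to V$ locally in measure for the product of $\bP$ and
area. The conclusion now follows as in the proof of Theorem
\ref{thm:main}(2).
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{AGZ} G.W. Anderson, A. Guionnet, O. Zeitouni.
{\em An introduction to random matrices},
Cambridge University Press, 2010.

\bibitem{AGP} O. Arizmendi, J. Garza-Vargas, D. Perales.
Finite free cumulants: multiplicative convolutions, genus expansion and
infinitesimal distributions,
{\em Transactions of the American Mathematical Society} 376 (2023), 4383-4420.

\bibitem{AHK} O. Arizmendi, T. Hasebe, Y. Kitagawa.
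Free multiplicative convolution with an arbitrary measure on the real line,
arXiv:2503.14992.

\bibitem{AJ} O. Arizmendi, S.G.G. Johnston.
Free probability via entropic optimal transport, arXiv:2309.12196.

\bibitem{AP} O. Arizmendi, D. Perales.
Cumulants for finite free convolution,
{\em Journal of Combinatorial Theory, Series A} 155 (2018), 244-266.

\bibitem{BB} S.T. Belinschi, H. Bercovici.
A new approach to subordination results in free probability,
{\em Journal d'Analyse Math\'ematique} 101 (2007), 357-365.

\bibitem{BN} S.T. Belinschi, A. Nica.
$\eta$-series and a Boolean Bercovici-Pata bijection for bounded $k$-tuples,
{\em Advances in Mathematics} 217 (2008), 1-41.

\bibitem{BHS} R. B{\o}gvad, C. H\"agg, B. Shapiro.
Rodrigues' descendants of a polynomial and Boutroux curves,
{\em Constructive Approximation} 59 (2024), 737-798.

\bibitem{Br} L.G. Brown.
Lidskii's theorem in the type II case, in
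{\em Geometric methods in operator algebras (Kyoto, 1983)},
Pitman Research Notes in Mathematics 123 (1986), 1-35.

\bibitem{COR} A. Campbell, S. O'Rourke, D. Renfrew.
The fractional free convolution of $R$-diagonal elements and random
polynomials under repeated differentiation,
{\em International Mathematics Research Notices} (2024), 10189-10218.

\bibitem{CM} K. Cho, K. Matsumoto.
Intersection theory for twisted cohomologies and twisted Riemann's period
relations I, {\em Nagoya Mathematical Journal} 139 (1995), 67-86.

\bibitem{FMNS} M. Fevrier, M. Mastnak, A. Nica, K. Szpojankowski.
Using Boolean cumulants to study multiplication and anticommutators of
free random variables, arXiv:1907.10842.

\bibitem{HL} U. Haagerup, F. Larsen.
Brown's spectral distribution measure for $R$-diagonal elements in finite
von Neumann algebras,
{\em Journal of Functional Analysis} 176 (2000), 331-367.

\bibitem{HH} B.C. Hall, C.-W. Ho.
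The heat flow conjecture for polynomials and random matrices,
arXiv:2202.09660.

\bibitem{HHJK} B.C. Hall, C.-W. Ho, J. Jalowy, Z. Kabluchko.
Roots of polynomials under repeated differentiation and repeated
applications of fractional differential operators, arXiv:2312.14883.

\bibitem{HP} B.C. Hall, D. Perales.
Repeated differentiation of deterministic polynomials with asymptotically
radial root distributions, arXiv:2607.16954.

\bibitem{JKM} J. Jalowy, Z. Kabluchko, A. Marynych.
Zeros and exponential profiles of polynomials I: Limit distributions,
finite free convolutions and repeated differentiation, arXiv:2504.11593.

\bibitem{MSS} A.W. Marcus, D.A. Spielman, N. Srivastava.
Finite free convolutions of polynomials,
{\em Probability Theory and Related Fields} 182 (2022), 807-848.

\bibitem{NS} A. Nica, R. Speicher.
{\em Lectures on the combinatorics of free probability},
Cambridge University Press, 2006.

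\bibitem{OS} S. O'Rourke, S. Steinerberger.
A nonlocal transport equation modeling complex roots of polynomials under
differentiation,
{\em Proceedings of the American Mathematical Society} 149 (2021), 1581-1592.

\bibitem{PW} R. Pemantle, M.C. Wilson.
{\em Analytic combinatorics in several variables},
Cambridge University Press, 2013.

\bibitem{Ra} T. Ransford.
{\em Potential theory in the complex plane},
Cambridge University Press, 1995.

\bibitem{Sn} P. \'Sniady.
Random regularization of Brown spectral measure,
{\em Journal of Functional Analysis} 193 (2002), 291-313.

\bibitem{Sz} G. Szeg\H{o}.
Bemerkungen zu einem Satz von J.H. Grace \"uber die Wurzeln algebraischer
Gleichungen, {\em Mathematische Zeitschrift} 13 (1922), 28-55.

\bibitem{Vo} D. Voiculescu.
Multiplication of certain non-commuting random variables,
{\em Journal of Operator Theory} 18 (1987), 223-235.

\bibitem{Wa} J.L. Walsh.
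On the location of the roots of certain types of polynomials,
{\em Transactions of the American Mathematical Society} 24 (1922), 163-180.

\end{thebibliography}

\end{document}
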